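# The smallest error probability in identifying a gain system from quantized observations with designed thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** A bounded scalar gain is identified from $L$-level observations whose thresholds are designed online, under Gaussian noise and deterministic, bounded, persistently exciting inputs. This paper determines, up to constant factors, the minimax probability that the error after $n$ observations reaches a tolerance $\varepsilon$. The tolerance may range from $n^{-1/2}$ to any constant below the prior bound on the gain. For binary observations there is no further restriction. For $L\ge3$ the lower bound is proved when $\varepsilon$ times the input bound is at most half the noise standard deviation, or when $L$ is large enough. For a constant input and a fixed tolerance, the probability has order $n^{\kappa-1/2}B^n$. Here $B$ is the smallest Bhattacharyya coefficient of an $L$-level quantizer, and $\kappa>0$ is an explicit continuous function of the tolerance. In particular, one threshold attains the error exponent of the sample median of the exact outputs, but loses the factor $n^\kappa$ in probability.

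**Keywords** system identification, quantized observation, adaptive threshold, minimax lower bound, large deviation, Chernoff information

## 1 Introduction

When the output of a linear system is measured exactly in Gaussian noise, least squares comes with two guarantees. One is a variance. The other says how unlikely the estimate is to miss the parameter by a given tolerance. Many sensors, however, report only which of a few intervals contains the output [1]. In converters and coding protocols the thresholds can be moved after each report, so their choice becomes part of the identification algorithm.

Guo and Zhao [2] studied this design problem for the gain system $y_k=\phi_k\theta+d_k$ with bounded persistent excitation and noise variance $\sigma^2$. They centered the thresholds at the predicted output. With one threshold they obtained the asymptotic mean-square bound $(\pi/2)\sigma^2/\sum_k\phi_k^2$, and with several they optimized the constant. They left the most efficient algorithm as a question.

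In the mean-square sense little room remains. You [3] developed recursive estimators with adaptive quantizers further. For a constant input, Kipnis and Duchi [4] proved that no adaptive one-bit scheme improves on $\pi/2$, which is also the constant of the sample median. A sensor that processes past outputs can do better [5], but that is a different model.

Much less is known about the second guarantee. Ref. [6] studies large deviations of particular estimators with fixed thresholds. Lau and Scarlett [7] determine the sample size of adaptive one-bit mean estimation over moment classes up to a constant factor, which leaves a constant in the exponent of the error probability undetermined. Sharp results for noisy binary search [8] concern a different error model. For testing between two known values, the best exponent is the largest Chernoff information of a quantizer, and adaptation does not improve it [9, 10]. In identification, however, the two values that compete at the end are not known when the thresholds are placed. We know of no earlier result that determines the optimal error probability in this problem up to a constant factor.

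This paper gives such a result, for every tolerance below the prior bound with binary observations, and in the range of Theorem 3 with more levels. For a constant input and a fixed tolerance the answer is $n^{\kappa-1/2}B^n$. The two-point exponent is therefore attainable, but the usual prefactor $n^{-1/2}$ [11] is not. The lower bound covers every randomized adaptive choice of thresholds and every estimator. We also show that the recursion of [2] can be very far from the optimal exponent.

Several ingredients have predecessors. The final estimate balances the likelihood at two points, as in Huber [12]. The upper bound passes through a sum of Shtarkov's type [13], and a logarithmic term with a variance ratio as its coefficient occurs in misspecified sequential prediction [14]. The adversary in the lower bound is related to those used for quadratic online games [15]. Quantizer design by the Bhattacharyya criterion goes back to [16], and our uniqueness argument for thresholds is of the kind used for symmetric losses in [17].

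Section 2 states the problem. Section 3 gives the algorithm and both bounds for binary observations. Section 4 treats several thresholds. Section 5 gives numerical values and a comparison with [2], and Section 6 concludes. The facts about a single observation are proved in the Appendix.

## 2 Problem formulation

Let $L\ge2$, and let $\mathcal C$ be the set of strictly increasing vectors in $\mathbb R^{L-1}$. For $c\in\mathcal C$ put $c_0=-\infty$ and $c_L=\infty$. The system is
$$y_k=\phi_k\theta+d_k,\qquad q_k=i\ \text{ if }\ c^k_{i-1}\le y_k<c^k_i. \tag{1}$$
A *scheme* chooses $c^k\in\mathcal C$ from $q_1,\dots,q_{k-1}$ and an independent random seed. It computes $\hat\theta_n$ from the seed and $q_1,\dots,q_n$. It may know $n$, $\varepsilon$ and all the inputs.

**Assumption 1.** $|\theta|\le\bar\theta$ for a known constant $\bar\theta$.

**Assumption 2.** The $d_k$ are independent $N(0,\sigma^2)$ variables, and $\sigma$ is known.

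**Assumption 3.** The inputs are deterministic, $|\phi_k|\le M$, and $S_k=\sum_{j\le k}\phi_j^2$ satisfies $\liminf S_k/k>0$.

The risk of a scheme is
$$\mathcal R_n(\varepsilon)=\sup_{|\theta|\le\bar\theta}P_\theta(|\hat\theta_n-\theta|\ge\varepsilon),$$
and $\mathcal R_n^*(\varepsilon)$ is its infimum over all schemes.

After rescaling and changing signs we take $\sigma=1$ and $\phi_k\ge0$, so $M$ now stands for $M/\sigma$. Fix $\varepsilon_0\in(0,\bar\theta)$ and put $X=M\varepsilon_0$. We have $1+S_k\asymp k$, and we fix $n_0\ge2$ such that $S_n\asymp n$ for $n\ge n_0$. The theorems hold in the range
$$n\ge n_0,\qquad n^{-1/2}\le\varepsilon\le\varepsilon_0. \tag{2}$$
Constants denoted by $C$, or implied by $O,\lesssim,\gtrsim,\asymp$, may depend on $L,\bar\theta,\varepsilon_0$ and the input sequence. They do not depend on $n$, $\varepsilon$ or the scheme.

**One observation.** Let $f$ and $F$ be the standard normal density and distribution function. For $c\in\mathcal C$ and $x\ge0$, put $p_i(\mu)=F(c_i-\mu)-F(c_{i-1}-\mu)$, $\ell_i=\log p_i$, and
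$$a_i(\mu)=\frac{\ell_i(\mu+x)+\ell_i(\mu-x)}2,\qquad z_i(\mu)=\frac{\ell_i(\mu+x)-\ell_i(\mu-x)}{2x}.$$
Values at $x=0$ are defined by continuity. Primes denote derivatives in $\mu$, and an omitted argument means $\mu=0$. Define
$$D(x,\tau,c)=\sum_i e^{a_i+\tau z_i},\qquad B(x)=\inf_{c\in\mathcal C} D(x,0,c).$$
For $x>0$ we have $D=\sum_ip_i(x)^sp_i(-x)^{1-s}$ with $s=(x+\tau)/(2x)$. Thus $B(x)$ is the smallest Bhattacharyya coefficient.

Let $c^*(x)$ be the minimizer, which Proposition 1 provides. At $c=c^*(x)$ put
$$r_i^*=\frac{e^{a_i}}{B(x)},\qquad \psi_i=a_i',\qquad J(x)=\sum_ir_i^*\psi_i^2,\qquad H(x)=-\sum_ir_i^*a_i''.$$

For arbitrary $c$, the function $D(x,\cdot,c)$ is strictly convex and has its minimizer $\tau$ in $[-x,x]$. Denote the minimum by $D_*(x,c)$, and let $r_i=r_i(x,c)=e^{a_i+\tau z_i}/D_*$. Then
$$\sum_ir_iz_i=0,\qquad \sum_ir_i(a_i-\log r_i)=\log D_*(x,c). \tag{3}$$
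Finally, let $e(x,c)=\min\{1,|c-c^*(x)|\}$.

**Proposition 1.** The following hold for every $L\ge2$, uniformly in $0\le x\le X$ and $c\in\mathcal C$.

i) We have $-1\le\ell_i''\le0$, and the third and fourth derivatives of $\ell_i$ are bounded. If all $c_j-\mu$, $1\le j<L$, lie in a fixed bounded set, then $-\ell_i''(\mu)\gtrsim1$.

ii) For $x>0$ the minimizer $c^*(x)$ exists, is unique, and is symmetric about zero. It is smooth in $x$ and extends smoothly to $x=0$. Moreover, $\sum_i r_i^*\psi_i=0$, $H(x)\asymp1$ and $J(x)-H(x)\asymp x^2$.

iii) Write $e=e(x,c)$ and $\bar\psi=\sum_ir_i\psi_i$, and evaluate $a_i,z_i$ at $c$. Then
$$\sum_ir_i(a_i'^2+z_i^2)\lesssim1,\qquad \sum_ir_ia_i'=O(xe),\qquad -\sum_ir_ia_i''=H(x)+O(e),$$
$$\sum_ir_ia_i'(\psi_i-\bar\psi)=J(x)+O(e),\qquad \sum_ir_i(\psi_i-\bar\psi)^2=J(x)+O(e).$$

**The rate.** Put $x_k=\varepsilon\phi_k$ and $T_k=1+\sum_{j\le k}\phi_j^2H(x_j)$, so that $T_k\asymp k$ for $k\ge1$. The rate in our theorems is
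$$\Psi_n(\varepsilon)=\frac1{\varepsilon\sqrt n}\,\prod_{k=1}^nB(x_k)\cdot\exp\left\{\sum_{k=1}^n\frac{\phi_k^2\,\big(J(x_k)-H(x_k)\big)}{2T_k}\right\}. \tag{4}$$

**A sequence of observations.** Fix the seed and the reports $q_1,\dots,q_n$. With $a_i,z_i$ formed from $(x_k,c^k)$, put
$$\alpha_k(m)=a_{q_k}(\phi_km),\quad \zeta_k(m)=\phi_kz_{q_k}(\phi_km),\quad A_n=\sum_{k\le n}\alpha_k,\quad Z_n=\sum_{k\le n}\zeta_k.$$
The likelihood $w(\theta)$ of the reports satisfies
$$w(m\pm\varepsilon)=\exp\{A_n(m)\pm\varepsilon Z_n(m)\}. \tag{5}$$
By Proposition 1 i), $-\alpha_k''$ and $-\zeta_k'$ lie in $[0,\phi_k^2]$. Both are $\gtrsim\phi_k^2$ when $c^k$ and $m$ are bounded.

Let $m_k$ be any sequence with increments $u_k=m_k-m_{k-1}=O(1/k)$. Put $\Gamma_k=A_k(m_k)-A_k(m_{k-1})$ and $\hat T_k=1-A_k''(m_k)$. Telescoping and Taylor's formula give
$$A_n(m_n)=\sum_{k\le n}\big(\alpha_k(m_{k-1})+\Gamma_k\big),\qquad \Gamma_k=A_k'(m_{k-1})u_k-\tfrac12\hat T_{k-1}u_k^2+O(u_k^2). \tag{6}$$

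## 3 Identification with binary-valued observations

In this section $L=2$, so $c^*(x)=0$. We keep the general notation, so that the proofs apply unchanged in Section 4.

### 3.1 Identification algorithm

Draw $U$ uniformly from $[-1,1]$. Let $\mathcal M=[U-\bar\theta-1,U+\bar\theta+1]$ and $m_0=U$. With $\mathbf 1=(1,\dots,1)$, set
$$c^k=\phi_km_{k-1}\mathbf 1+c^*(x_k),\qquad m_k=\underset{m\in\mathcal M}{\operatorname{argmax}}\,A_k(m),\qquad \hat\theta_k=\underset{m\in\mathcal M}{\operatorname{argmin}}\,|Z_k(m)|. \tag{7}$$
As long as $S_k=0$, take $m_k=\hat\theta_k=U$.

**Remark 1.** The thresholds follow $m_k$, the midpoint of the pair $m\pm\varepsilon$ with the largest product of likelihoods. The algorithm uses $\varepsilon$ and stores the past data. It does not use the horizon or future inputs.

The lower bound needs one more fact: a misplaced threshold loses a definite amount of Chernoff information.

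**Proposition 2.** For $L=2$ and every $X>0$,
$$\log D_*(x,c)-\log B(x)\gtrsim x^2e(x,c)^2\qquad(0\le x\le X,\ c\in\mathcal C). \tag{8}$$

### 3.2 Properties of the identification algorithm

**Theorem 1.** Let $L=2$. Under Assumptions 1–3, algorithm (7) satisfies $\mathcal R_n(\varepsilon)\lesssim\Psi_n(\varepsilon)$ in the range (2).

*Proof.* A common shift of $U$ and $\theta$ does not change the law of $\hat\theta_n-\theta$. Averaging over $U$ therefore gives
$$\mathcal R_n(\varepsilon)\le\frac12\int_{\mathcal M}P_t(|\hat\theta_n-t|\ge\varepsilon)\,dt,$$
where $U=0$ on the right and in the rest of the proof.

For every sequence of reports, $-A_k''$ and $-Z_k'$ are $\gtrsim S_k$ on $\mathcal M$. Suppose $t\in\mathcal M$ and $t\ge\hat\theta_n+\varepsilon$. Then $Z_n(\hat\theta_n)\le0$, the point $m=t-\varepsilon$ lies in $\mathcal M$, and $-Z_n(m)\gtrsim n(m-\hat\theta_n)$. The case $t\le\hat\theta_n-\varepsilon$ is symmetric. Integrating (5) and using (6), we obtain
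$$\mathcal R_n(\varepsilon)\lesssim\frac1{\varepsilon n}\sum_{q_1,\dots,q_n}e^{A_n(m_n)}=\frac1{\varepsilon n}\prod_{k\le n}B(x_k)\cdot E\exp\sum_{k\le n}\Gamma_k. \tag{9}$$
Here $E$ refers to independent reports $q_k$ with laws $r^*(x_k)$. The equality holds because $e^{\alpha_k(m_{k-1})}=B(x_k)r^*_{q_k}(x_k)$.

The variables $\xi_k=\alpha_k'(m_{k-1})=\phi_k\psi_{q_k}(x_k)$ are independent, bounded and centered, with variance $\phi_k^2J(x_k)$. Since $m_{k-1}$ maximizes $A_{k-1}$ on $\mathcal M$, we have $A_{k-1}'(m_{k-1})u_k\le0$. Hence $0\le\Gamma_k\le\xi_ku_k-S_ku_k^2/C$. As $\mathcal M$ is bounded, $u_k=O(1/k)$. Now (6) gives
$$\Gamma_k\le\frac{\xi_k^2}{2T_k}+C\,\frac{1+|\hat T_{k-1}-T_{k-1}|}{k^2}. \tag{10}$$

We next bound the motion of $m_k$. If $m_{k-1}$ and $m_k$ are both interior to $\mathcal M$, then $0=A_k'(m_k)=\xi_k-\hat T_{k-1}u_k+O(1/k)$. Thus
$$u_k=\xi_k/\hat T_{k-1}+O(k^{-2}). \tag{11}$$
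The martingale $N_k=\sum_{j\le k}\xi_j/\hat T_{j-1}$ has increments $O(1/k)$.

Let $j<k$ and suppose that $m_j<m_k$. Let $i'$ be the first index after $j$ with $m_{i'}\ge m_k$, and let $i$ be the last index in $[j,i')$ with $m_i\le m_j$. All $m_l$ with $i<l<i'$ are interior. So (11) applies to every step from $i$ to $i'$ except possibly the first and last. The case $m_j>m_k$ is symmetric, and therefore
$$|m_k-m_j|\le\frac C{j+1}+2\sup_{l\ge j}|N_l-N_j|.$$
Write $\|V\|_*=\inf\{t>0:Ee^{V^2/t^2}\le2\}$ for the sub-Gaussian norm. The maximal Azuma–Hoeffding inequality gives $\|m_k-m_j\|_*\lesssim(j+1)^{-1/2}$.

We also have
$$\hat T_k-T_k=\sum_{j\le k}\big(-\alpha_j''(m_{j-1})-\phi_j^2H(x_j)\big)+O\Big(\sum_{j\le k}|m_k-m_{j-1}|\Big).$$
The first sum has independent, bounded, centered terms. Hence $\|\hat T_k-T_k\|_*\lesssim\sqrt k$, and the last terms in (10) have a sum of bounded sub-Gaussian norm. By Hoeffding's inequality, $\sum_k(\xi_k^2-E\xi_k^2)/(2T_k)$ also has bounded norm. It follows that
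$$E\exp\sum_{k\le n}\Gamma_k\lesssim\exp\sum_{k\le n}\frac{\phi_k^2J(x_k)}{2T_k}.$$
Finally, $\sum_{k\le n}\phi_k^2H(x_k)/T_k=\log n+O(1)$. Substitution into (9) proves the theorem. ∎

**Theorem 2.** Let $L=2$. Under Assumptions 1–3, every scheme satisfies $\mathcal R_n(\varepsilon)\gtrsim\Psi_n(\varepsilon)$ in the range (2).

*Proof.* Let $\delta=\min\{1,\bar\theta/\varepsilon_0-1\}$. For $|m|\le\delta\varepsilon$, both $m\pm\varepsilon$ are admissible parameters, and any estimate is at distance at least $\varepsilon$ from one of them. By (5), the risk is at least the average over the seed of
$$\Sigma=\frac1{4\delta\varepsilon}\sum_{q_1,\dots,q_n}\int_{-\delta\varepsilon}^{\delta\varepsilon}e^{A_n(m)-\varepsilon|Z_n(m)|}\,dm.$$
We bound $\Sigma$ from below for each fixed seed.

*Step 1: an auxiliary law $Q$ for the reports.* Put $k_0=\lceil\varepsilon^{-2}\rceil$ and $G_k=T_k+k_0\asymp k+k_0$. We generate the reports together with a martingale $m_k$, starting from $m_0=0$. This martingale is not part of the scheme.

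When the scheme has chosen $c^k$, put $\tilde c^k=c^k-\phi_km_{k-1}\mathbf 1$ and $e_k=e(x_k,\tilde c^k)$. Draw $q_k$ from $r(x_k,\tilde c^k)$. With $\bar\psi$ computed under this law, set
$$\xi_k=\phi_k\big(\psi_{q_k}(x_k)-\bar\psi\big),\qquad m_k=m_{k-1}+\chi_k\xi_k/G_k.$$
The predictable switch $\chi_k\in\{0,1\}$ keeps $m_k$ near zero. To define it, choose a constant $b$ bounding all $|\xi_k|$, and let $t_j=(2^j-1)k_0$ for $j\ge0$. For $t_j<k\le t_{j+1}$, put $\chi_k=1$ exactly when
$$|m_{k-1}-m_{t_j}|+b/G_k\le 2^{-j/4}\delta\varepsilon/16.$$
Since $\sum_j2^{-j/4}<8$, we always have $|m_k|\le\delta\varepsilon/2$. The left side has second moment $O(2^{-j}\varepsilon^2)$, so $Q(\chi_k=0)\lesssim2^{-j/2}$. The sum of $1/G_k$ over each block is bounded, and hence
$$\sum_kQ(\chi_k=0)/G_k\lesssim1. \tag{12}$$

From now on $E$ refers to $Q$, and $E_{k-1}$ is conditional on the first $k-1$ reports. Put $V=\sum_{k\le n}x_k^2e_k^2$ and
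$$Y=A_n(m_n)-\log Q(q_1,\dots,q_n),\qquad \Xi=\int_{-\delta\varepsilon}^{\delta\varepsilon}e^{A_n(m)-A_n(m_n)-\varepsilon|Z_n(m)|}\,dm.$$
By Jensen's inequality,
$$\log\Sigma\ge EY+E\log\Xi-\log\varepsilon-C. \tag{13}$$

*Step 2: the mean of $Y$.* By (3), (6) and (8),
$$EY\ge\sum_{k\le n}\log B(x_k)+\frac{EV}C+\sum_{k\le n}E\Gamma_k.$$
In (6), the term $A'_{k-1}(m_{k-1})u_k$ has conditional mean zero, and $0<\hat T_{k-1}\lesssim G_k$. Proposition 1 iii) therefore gives
$$E_{k-1}\Gamma_k\ge\phi_k^2J(x_k)\Big(\frac1{G_k}-\frac{\hat T_{k-1}}{2G_k^2}\Big)-\frac C{G_k}\big(\phi_k^2e_k+1-\chi_k+G_k^{-1}\big). \tag{14}$$
Another Taylor expansion gives
$$\hat T_k-\hat T_{k-1}=-\alpha_k''(m_{k-1})-A_{k-1}'''(m_{k-1})u_k+O(G_k^{-1}).$$
The middle term is conditionally centered. Hence
$$E\hat T_k\le T_k+C\sum_{j\le k}\big(\phi_j^2Ee_j+G_j^{-1}\big).$$
Insert this into (14) and sum, using (12), $T_{k-1}\le G_k$ and $\sum_{k\ge j}G_k^{-2}\lesssim G_j^{-1}$. The total error is at most $C+C\sum_k\phi_k^2Ee_k/G_k$. Since $\sum_kG_k^{-2}\lesssim\varepsilon^2$, the Cauchy–Schwarz inequality bounds it by $C+C\sqrt{EV}$. Thus
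$$EY\ge\sum_{k\le n}\Big(\log B(x_k)+\frac{\phi_k^2J(x_k)}{2G_k}\Big)+\frac{EV}C-C\sqrt{EV}-C. \tag{15}$$

*Step 3: the mean of $\log\Xi$.* Write $a=A_n'(m_n)$ and $z=Z_n(m_n)$. These differ from $\sum_k\alpha_k'(m_{k-1})$ and $\sum_k\zeta_k(m_{k-1})$ by $O(\sum_k|m_n-m_{k-1}|)$. This error has $L^2$ norm $O(\sqrt n)$, because $\|m_n-m_{k-1}\|_2\lesssim k^{-1/2}$.

The terms of both sums have bounded second moments. Their conditional means are $O(x_ke_k)$ and zero, respectively, by Proposition 1 iii) and (3). Since $\sum_kx_ke_k\le\sqrt{nV}$,
$$Ea^2\lesssim n(1+EV),\qquad Ez^2\lesssim n. \tag{16}$$

Take any $m^*$ with $|m^*-m_n|\le\delta\varepsilon/4$. The interval of radius $\delta/(4\varepsilon n)$ around $m^*$ lies in $[-\delta\varepsilon,\delta\varepsilon]$, because $n\varepsilon^2\ge1$. On this interval, $\varepsilon Z_n$ varies by $O(1)$ and $A_n$ differs from its tangent at $m^*$ by $O(1)$. The linear part of the tangent averages to zero, so Jensen's inequality gives
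$$\log\Xi\ge-\log(\varepsilon n)-C-\Lambda,\qquad \Lambda=A_n(m_n)-A_n(m^*)+\varepsilon|Z_n(m^*)|.$$

Steps with $e_k<1$ have bounded thresholds. Hence $-Z_n'\gtrsim S_n-V/\varepsilon^2$ on $[-\delta\varepsilon,\delta\varepsilon]$. In particular, for a constant $b_0>0$, we have $-Z_n'\ge b_0n$ there whenever $V<\varepsilon^2S_n/2$. Choose $m^*$ as follows.

- If $V\ge\varepsilon^2S_n/2$, take $m^*=m_n$. Then $\Lambda=\varepsilon|z|\lesssim|z|\sqrt{V/n}$.
- Otherwise, if $|z|>b_0n\delta\varepsilon/4$, again take $m^*=m_n$. Then $\Lambda=\varepsilon|z|\lesssim z^2/n$.
- In the remaining case, $Z_n$ has a zero $m^*$ within $|z|/(b_0n)$ of $m_n$. Then $\Lambda\le C(|az|+z^2)/n$.

By (16) and the Cauchy–Schwarz inequality,
$$E\log\Xi\ge-\log(\varepsilon n)-C-C\sqrt{EV}. \tag{17}$$

*Step 4: conclusion.* The quantity $EV/C-C\sqrt{EV}$ is bounded below. So (13), (15) and (17) give
$$\Sigma\gtrsim\frac1{\varepsilon^2n}\prod_{k\le n}B(x_k)\cdot\exp\sum_{k\le n}\frac{\phi_k^2J(x_k)}{2G_k}.$$
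Here $\sum_{k\le n}\phi_k^2H(x_k)/G_k=\log(G_n/G_0)+O(1)=\log(\varepsilon^2n)+O(1)$. In the remaining sum, which involves $J-H$, replacing $G_k$ by $T_k$ changes the value by at most $C\varepsilon^2k_0\sum_kk^{-2}=O(1)$. Hence $\Sigma\gtrsim\Psi_n(\varepsilon)$. ∎

For a constant input the rate is explicit. Let $h=f/(1-F)$.

**Corollary 1.** Let Assumptions 1 and 2 hold, with $L=2$ and $\phi_k\equiv\phi>0$. Fix $\varepsilon\in(0,\bar\theta)$ and put $x=\varepsilon\phi$. As $n\to\infty$, $\mathcal R_n^*(\varepsilon)\asymp n^{\kappa(x)-1/2}B(x)^n$, where
$$B(x)=2\sqrt{F(x)F(-x)},\qquad \kappa(x)=\frac{(h(x)+h(-x))^2}{4\,(h'(x)+h'(-x))}-\frac12>0. \tag{18}$$
For odd $n$, the median of the exact values $y_k/\phi$ has error probability $\asymp n^{-1/2}B(x)^n$.

*Proof.* At $c^*=0$ we have $\psi_i=\pm(h(x)+h(-x))/2$ and $H=(h'(x)+h'(-x))/2$. The sum in (4) is $\kappa\log n+O(1)$ with $\kappa=(J/H-1)/2$.

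The error probability of the median is twice the tail from $(n+1)/2$ of a binomial law with success probability $F(-x)<1/2$. Its terms decrease at least geometrically, and the first is $\asymp n^{-1/2}B(x)^n$ by Stirling's formula. ∎

**Remark 2.** The equality of one-bit and median efficiency found in [4] thus extends to the error exponent at each fixed tolerance. It fails for the probability itself, by a factor of exact order $n^{\kappa(x)}$.

## 4 Identification with multi-threshold quantized observations

### 4.1 Optimal scheme of the thresholds

For general $L$ we again use algorithm (7). By Lemma A1, its offsets $c^*(x)$ are the unique solution in $\mathcal C$ of
$$c_j=\frac{z_j+z_{j+1}}2,\qquad z_j=\frac1{2x}\log\frac{p_j(x)}{p_j(-x)}.$$
At $x=0$ these are the Lloyd–Max equations. By (A1), $-\log B(x)\sim I_Lx^2/2$ as $x\to0$, where $1-I_L$ is the least mean-square distortion of an $L$-level quantizer of $N(0,1)$. For $L=2N$, the number $1/I_L$ is the constant $\min R(N)$ of [2, Theorem 7]. The design in [2] is therefore the small-tolerance limit of ours.

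For the lower bound, minimizing the Bhattacharyya coefficient is not enough. An asymmetric quantizer might have larger Chernoff information through some $\tau\ne0$. The next result excludes this in two ranges.

**Proposition 3.** Inequality (8) holds for every $L\ge3$ if $X\le1/2$. For each $X>0$ there is also an $L_0(X)$ such that (8) holds for all $L\ge L_0(X)$.

### 4.2 Properties of the identification algorithm

**Theorem 3.** Let Assumptions 1–3 hold, with $\sigma=1$ and $\varepsilon_0<\bar\theta$. For every $L\ge2$, algorithm (7) has risk $\lesssim\Psi_n(\varepsilon)$ in the range (2). If $L=2$, or $M\varepsilon_0\le1/2$, or $L\ge L_0(M\varepsilon_0)$, then throughout this range
$$\mathcal R_n^*(\varepsilon)\asymp\Psi_n(\varepsilon).$$

*Proof.* The proof of Theorem 1 uses only Proposition 1, which holds for every $L$. The proof of Theorem 2 uses only Proposition 1 and (8). Propositions 2 and 3 supply (8) in the stated cases. ∎

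**Corollary 2.** Suppose that one of the three cases of Theorem 3 holds.

i) The sum in the exponential factor of (4) is $\asymp\varepsilon^2\log n$. Thus the prefactor $1/(\varepsilon\sqrt n)$ of a Gaussian tail gives the right order exactly when $\varepsilon^2\log n$ stays bounded.

ii) Let $\phi_k\equiv\phi>0$ and fix $\varepsilon\le\varepsilon_0$. Put $x=\varepsilon\phi$ and $\kappa=(J(x)/H(x)-1)/2>0$. Then $\mathcal R_n^*(\varepsilon)\asymp n^{\kappa-1/2}B(x)^n$. As $p\to0$, the least $n$ with $\mathcal R_n^*(\varepsilon)\le p$ is
$$\frac{\log(1/p)+(\kappa-\frac12)\log\log(1/p)}{-\log B(x)}+O(1).$$

*Proof.* By Proposition 1 ii), the sum is $\asymp\varepsilon^2\sum_{k\le n}\phi_k^4/k$. Since $S_k^2/k\le\sum_{j\le k}\phi_j^4\le M^4k$, summation by parts proves i). For a constant input the sum is $\kappa\log n+O(1)$. Inverting the resulting rate proves ii). ∎

## 5 Numerical example

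Table 1 evaluates (18). Its second row is the optimal binary exponent divided by the exponent $x^2/2$ of least squares with exact outputs. At $x=2$ and $x=3$, the prefactor $n^{\kappa-1/2}$ grows with $n$.

**Table 1** Optimal exponent and polynomial loss with one threshold

| $x$ | $\to0$ | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| $-2\log B(x)/x^2$ | $2/\pi$ | 0.634 | 0.627 | 0.605 | 0.580 |
| $\kappa(x)$ | 0 | 0.047 | 0.201 | 0.975 | 2.366 |

Now take $\phi_k\equiv1$ and $\sigma=1$. The recursion of [2] moves $\hat\theta_{k-1}$ in the direction of $y_k-\hat\theta_{k-1}$ and projects onto $[-\bar\theta,\bar\theta]$. By [2, Proposition 1], its step is $(\rho_i+o(1))/k$, where the tuning constant $\rho_i>0$ depends on the reported level.

**Proposition 4.** For this recursion, with $\rho=\max_i\rho_i$ and fixed $\varepsilon<\bar\theta$,
$$\limsup_{n\to\infty}-\frac1n\log\mathcal R_n(\varepsilon)\le e^{-(2\bar\theta-\varepsilon)/\rho}\log\frac1{F(-2\bar\theta)}.$$

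*Proof.* Take $\theta=-\bar\theta$ and $e^{-(2\bar\theta-\varepsilon)/\rho}<t<1$. With probability $F(-2\bar\theta)^{\lceil tn\rceil}$, the first $\lceil tn\rceil$ outputs all exceed $\bar\theta$. For large $n$ they drive the estimate to $\bar\theta$. The remaining steps total at most $\rho\log(1/t)+o(1)<2\bar\theta-\varepsilon$, so the final error exceeds $\varepsilon$. Let $t$ decrease to its lower limit. ∎

For $\bar\theta=10$, $\varepsilon=1/2$ and the mean-square optimal binary tuning $\rho=\sqrt{\pi/2}$, this bound is below $4\times10^{-5}$. The optimal exponent, which (7) attains with the same sensor, is about $0.079$.

## 6 Conclusion

For the gain system with Gaussian noise and deterministic bounded persistent excitation, the minimax error probability has order (4) in the cases of Theorem 3. The mean-square optimal recursion can be improved exponentially in this criterion. In those cases no scheme improves on (7) by more than a constant factor, and learning where to put the thresholds costs a positive power of $n$ at each fixed tolerance.

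We have not proved the lower bound when both $3\le L<L_0(X)$ and $X>1/2$. The only missing ingredient there is the one-observation inequality (8). Vector parameters, inputs generated by feedback, and a version of (7) with a fixed number of stored variables are not treated here.

## References

1. Wang L Y, Zhang J F, Yin G. System identification using binary sensors. IEEE Trans Autom Control, 2003, 48: 1892–1907
2. Guo J, Zhao Y L. Identification of the gain system with quantized observations and bounded persistent excitations. Sci China Inf Sci, 2014, 57: 012205
3. You K. Recursive algorithms for parameter estimation with adaptive quantizer. Automatica, 2015, 52: 192–201
4. Kipnis A, Duchi J C. Mean estimation from one-bit measurements. IEEE Trans Inf Theory, 2022, 68: 6276–6296
5. Liu X, Ke J, Shao M, Zhao Y. Asymptotically efficient recursive identification under one-bit communications achieving original CRLB. arXiv:2603.11964, 2026
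6. He Q, Wang L Y, Yin G. System Identification Using Regular and Quantized Observations: Applications of Large Deviations Principles. New York: Springer, 2013
7. Lau I, Scarlett J. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796, 2026
8. Gretta L, Price E. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023
9. Tsitsiklis J N. Decentralized detection by a large number of sensors. Math Control Signals Syst, 1988, 1: 167–182
10. Hayashi M. Discrimination of two channels by adaptive methods and its application to quantum system. IEEE Trans Inf Theory, 2009, 55: 3807–3820
11. Bahadur R R, Ranga Rao R. On deviations of the sample mean. Ann Math Stat, 1960, 31: 1015–1027
12. Huber P J. Robust confidence limits. Z Wahrsch Verw Gebiete, 1968, 10: 269–278
13. Shtarkov Y M. Universal sequential coding of single messages. Probl Inf Transm, 1987, 23: 175–186
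14. Grünwald P, de Rooij S. Asymptotic log-loss of prequential maximum likelihood codes. In: Proceedings of COLT, 2005
15. Abernethy J, Agarwal A, Bartlett P L, Rakhlin A. A stochastic view of optimal regret through minimax duality. In: Proceedings of COLT, 2009
16. Poor H V, Thomas J B. Applications of Ali–Silvey distance measures in the design of generalized quantizers for binary decision systems. IEEE Trans Commun, 1977, 25: 893–900
17. Kieffer J C. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. IEEE Trans Inf Theory, 1983, 29: 42–47
18. Karlin S, Proschan F, Barlow R E. Moment inequalities of Pólya frequency functions. Pacific J Math, 1961, 11: 1023–1033

## Appendix

We first express $D$ as a quantization error. For $|\tau|\le x$, put $\omega=x^2-\tau^2$ and
$$\varrho(w)=\int_0^we^{-\tau u}\,\frac{\sinh xu}x\,du,\qquad \mathcal E(c,v)=\sum_{i=1}^L\int_{c_{i-1}}^{c_i}\varrho(y-v_i)f(y)\,dy.$$
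The loss $\varrho$ is nonnegative, strictly convex and smooth in $(x,\tau,w)$. It satisfies $\varrho''+2\tau\varrho'=1+\omega\varrho$. Let $\mathcal E(c)=\min_v\mathcal E(c,v)$ and $\Delta(x,\tau)=\inf_c\mathcal E(c)$. By reflection, $\Delta$ is even in $\tau$.

For $|\tau|<x$ and $s=(x+\tau)/(2x)$, the arithmetic–geometric mean inequality gives
$$p_i(x)^sp_i(-x)^{1-s}=\min_v\big\{sp_i(x)e^{-(x-\tau)v}+(1-s)p_i(-x)e^{(x+\tau)v}\big\}.$$
The expression in braces is the integral over cell $i$ of $e^{-\omega/2}(1+\omega\varrho(y-v))f(y-\tau)$. Hence
$$D(x,\tau,c)=e^{-\omega/2}\big(1+\omega\,\mathcal E(c-\tau\mathbf 1)\big). \tag{A1}$$
For $|\tau|=x$ both sides equal one.

Below, $\bar y_i(\mu)$ and $V_i(\mu)=\bar y_i'(\mu)$ are the mean and variance of $N(\mu,1)$ conditioned on cell $i$.

**Lemma A1.** The function $\mathcal E(c,v)$ has exactly one stationary point in $\mathcal C\times\mathbb R^L$. It is the minimizer and has a positive definite Hessian. Its threshold vector $\hat c(x,\tau)$ is smooth in $(x,\tau)$. Uniformly for $|\tau|\le x\le X$,
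$$\mathcal E(c)-\Delta(x,\tau)\gtrsim\min\{1,|c-\hat c(x,\tau)|^2\}. \tag{A2}$$

*Proof.* Solving $\partial_{v_i}\mathcal E=0$ shows that the best $v_i$ is the average of $\bar y_i(\mu)$ over $\mu\in[-x-\tau,x-\tau]$. It lies inside the cell and is nondecreasing in each endpoint. Shifting the cell by $t>0$ increases it by less than $t$, because the conditional mean becomes $t+\bar y_i(\mu-t)$.

The function $\mathcal E(c)$ extends continuously, jointly in $(x,\tau,c)$, to weakly ordered thresholds in $[-\infty,\infty]$. Indeed, a cell of vanishing probability contributes at most the integral of $\varrho(y)f(y)$ over it. So a minimizer exists in this compact set. Splitting a cell strictly reduces the error, so the minimizer lies in $\mathcal C$.

Stationarity in $c_j$ means $\varrho(c_j-v_j)=\varrho(c_j-v_{j+1})$. This determines $c_j$ as an increasing, translation-equivariant function of $(v_j,v_{j+1})$. Suppose two stationary points have $t=\max_j(\tilde c_j-c_j)>0$. Then $\tilde v_i<v_i+t$ for all $i$, and hence $\tilde c_j<c_j+t$ for all $j$. This contradiction proves uniqueness.

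At the stationary point, cut each cell at $v_i$ into two halves. For a half $I$ with inner end $v_I$ and outer end $c_I$, put
$$\lambda_I=\int_I(y-v_I)\varrho'(y-v_I)f(y)\,dy,\qquad \nu_I=f(c_I)\,|\varrho'(c_I-v_I)|,$$
$$\eta_I=f(c_I)\int_I(y-v_I)\varrho'(y-v_I)\,dy.$$
For the two unbounded halves set $\nu_I=\eta_I=0$.

Integration by parts and stationarity show that $\partial_{v_i}^2\mathcal E$ is the sum of $\lambda_I+\nu_I$ over the halves of cell $i$. The differential equation for $\varrho$ then gives
$$\sum_I(\lambda_I+\nu_I)=1+\omega\Delta. \tag{A3}$$
Since $\partial_\tau\varrho'(w)=-w\varrho'(w)$, the second derivative of $\mathcal E$ in the direction $(\dot\tau,\dot c,\dot v)$ is
$$\dot\tau^2\,\partial_\tau^2\mathcal E+\sum_I\Big[\nu_I(\dot c_I-\dot v_I)^2+\lambda_I\dot v_I^2+2\dot\tau(\lambda_I\dot v_I-\eta_I\dot c_I)\Big]. \tag{A4}$$
For $\dot\tau=0$ this form is positive definite. Smoothness follows from the implicit function theorem. Taylor's formula gives (A2) near $\hat c$, and compactness and uniqueness give it elsewhere. ∎

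**Proof of Proposition 1.** i) We have $\ell_i''=V_i-1$. By integration by parts, $1-V_i$ is the sum, over the finite endpoints of the cell, of the conditional density times the distance to $\bar y_i$. Thus $0<V_i<1$. Compactness gives the uniform version, since $V_i\to0$ when a cell shrinks to a point.

As $V_i(\mu)\le1$ for every $\mu$, the centered conditional law has Laplace transform at most $e^{t^2/2}$. Its third and fourth cumulants, which are the corresponding derivatives of $\ell_i$, are therefore bounded.

ii) By (A1), $c^*(x)=\hat c(x,0)$. Uniqueness gives symmetry, and symmetry gives $\sum_ir_i^*\psi_i=\sum_ir_i^*z_i=0$. Part i) gives $H\asymp1$. Direct differentiation shows that
$$J-H=\frac{d^2}{d\mu^2}\log D(x,0,c^*(x)-\mu\mathbf 1)\Big|_{\mu=0}.$$
This is $\asymp x^2$ by (A1) and Lemma A1.

iii) By (A1), $D_*\ge e^{-X^2/2}$, so $r_i\lesssim p_i(x)+p_i(-x)$. For either sign, $|a_i'|$ and $|z_i|$ are at most $|\ell_i'(\pm x)|+2X$. Jensen's inequality gives $\sum_ip_i(\mu)\ell_i'(\mu)^2\le1$. This proves the moment bound.

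By (3), $x^{-1}\sum_ir_ia_i'=\sum_ir_i(a_i'-z_i)/x$. This is bounded by 2 in absolute value. The three sums compared with $H$ and $J$ are bounded as well.

All four expressions are smooth in $(x,c)$, including at $x=0$. Here we use that $a_i'-z_i$ vanishes at $x=0$, and that the minimizing $\tau$ is smooth because $\partial_\tau^2D>0$. At $c=c^*(x)$ we have $\tau=0$, and the four values are $0,H,J,J$. The asserted $O(e)$ errors follow from smoothness when $e$ is small and from boundedness otherwise. ∎

**Lemma A2.** Let $l(u)=\log(F(u)/F(-u))$. The even function $g(u)=l'(u)\tanh(l(u)/2)/l(u)$ is nonincreasing in $|u|$.

*Proof.* With $h=f/(1-F)$, we have $l(u)=\int_{-u}^uh$ and $g(u)=(h(u)-h(-u))/l(u)$. For $u>0$, the claim $g'\le0$ reads
$$\frac{h'(u)+h'(-u)}2\int_{-u}^uh\le\int_{-u}^uh'h.$$
This holds if $h'$ is concave as a function of $-\log(1-F)$. It therefore suffices to show that $h''/h$ is nonincreasing.

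Consider the overshoot of a standard normal variable conditioned to exceed $u$. Let $\mu_j$ be its moments and $V$ its variance. Then $\mu_1=h-u$, $V=1-h'=1-h\mu_1$, and its third central moment is $h''=h(\mu_1^2-V)$. Consequently $(h''/h)'=h''-2\mu_1V$.

For a log-concave density on $[0,\infty)$, the sequence $\mu_j/j!$, $j\ge0$, is log-concave [18]. Thus $t=\mu_2/\mu_1^2\le2$ and $\mu_3\le\frac32\mu_2^2/\mu_1$. In particular $h''\ge0$, so $V$ is nonincreasing in $u$.

For $u\le0$, we get $V\ge1-2/\pi>1/3$. Hence $h''\le\mu_1(1-V)\le2\mu_1V$.

For $u\ge0$, the overshoot has a decreasing density, so its law is a mixture of uniform laws on intervals $[0,b]$. This gives $t\ge4/3$, and
$$h''-2\mu_1V=\mu_3-5\mu_1\mu_2+4\mu_1^3\le\tfrac12\mu_1^3(3t-4)(t-2)\le0.\qquad∎$$

**Proof of Proposition 2.** We may assume $x>0$. The function $K(t)=\log D_*(x,-t)$ is even, and $K(0)=\log B(x)$. For $t>0$ put $l_\pm=l(t\pm x)$. Let $r=r_2(x,-t)$ and $R=\log(r/(1-r))$. For the minimizing $s$ we have $R=sl_++(1-s)l_-$.

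The first equation in (3) says that $r$ is the average of the logistic function over $[l_-,l_+]$. Since $l_++l_->0$, it follows that $R>0$.

Put $S(v)=\sinh(v/2)/v$. Differentiation at the minimizing $s$ gives
$$\begin{aligned}K'(t)&=(1-s)\,l'(t-x)\big(r-F(t-x)\big)-s\,l'(t+x)\big(F(t+x)-r\big)\\&=\frac{s(1-s)(l_+-l_-)}{2\cosh(R/2)}\left[g(t-x)\frac{S(l_--R)}{S(l_-)}-g(t+x)\frac{S(l_+-R)}{S(l_+)}\right].\end{aligned}$$
Lemma A2 gives $g(t-x)\ge g(t+x)>0$. Also $(\log S)''(v)=v^{-2}-(2\sinh(v/2))^{-2}>0$, with value $1/12$ at zero. So $S(v-R)/S(v)$ decreases in $v$, and $K'(t)\ge0$.

For $t\le1$ and $x\le X$, all arguments stay in a compact set. On it, $l'$, $(\log S)''$ and the derivative of the logistic function are bounded above and away from zero. The averaging formula for $r$ then gives $s(1-s)\gtrsim1$ and $R\gtrsim l_++l_-\gtrsim t$. Moreover $l_+-l_-\asymp x$, and the bracket is $\gtrsim R(l_+-l_-)$. Hence $K'(t)\gtrsim x^2t$ on $(0,1]$. Integration proves (8). ∎

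**Proof of Proposition 3.** Fix $0<x\le X$ and write $\Delta(\tau)=\Delta(x,\tau)$. We show that, in either case of the proposition, there is a number $K\ge0$ with
$$\Delta(\tau)\ge\Delta(0)-K\tau^2/2\quad(|\tau|\le x),\qquad 2\Delta(0)+Kx^2\le0.99. \tag{A5}$$

*Step 1: the curvature of $\Delta$.* The derivative $\Delta''(\tau)$ is the minimum of (A4) with $\dot\tau=1$. Since $\partial_\tau^2\varrho(w)=\int_0^wu^2\varrho'(u)\,du\ge0$, completing squares gives
$$\Delta''(\tau)\ge-\sum_I\Big(\frac{\eta_I^2}{\nu_I}+\frac{\eta_I^2}{\lambda_I}+\lambda_I\Big). \tag{A6}$$
The fractions are omitted for unbounded halves.

Consider a bounded half. Reflecting and changing the sign of $\tau$ if necessary, we take it to be $I=[c,v]$, the left half of cell $i$. Put $w=v-c$ and $w_\mu=\bar y_i(\mu)-c$. For $Y\sim N(\mu,1)$ conditioned on the cell, integration by parts gives $E[(Y-c)(Y-\mu)]\le1$. That is,
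$$w_\mu^2+V_i(\mu)+(c-\mu)w_\mu\le1.$$
Average over $\mu\in[-x-\tau,x-\tau]$. The average of $w_\mu$ is $w$. Since $\partial_\mu w_\mu=V_i$, another integration by parts bounds the average of $(\mu+\tau)w_\mu$ by $x^2/2$ times the average of $V_i$. Therefore
$$w^2+(c+\tau)w\le\gamma:=\max\{1,x^2/2\}.$$
For $0\le u\le w$ this implies
$$f(v-u)\ge f(c)\exp\big\{-\gamma(1-u/w)+\tau(w-u)+(w^2-u^2)/2\big\}. \tag{A7}$$

Convexity of $\sinh$ gives $|\varrho'(-u)|\le|\varrho'(-w)|(u/w)e^{-\tau(w-u)}$. Using the Cauchy–Schwarz inequality, (A7) and $te^{1-t}\le1$, we obtain
$$\eta_I^2\le\lambda_I\int_0^w\frac{u|\varrho'(-u)|f(c)^2}{f(v-u)}\,du\le e^{\gamma-1}\lambda_I\nu_I\int_0^wu\,e^{2x(w-u)-(w^2-u^2)/2}\,du. \tag{A8}$$

*Step 2: $X\le1/2$ and $L\ge3$.* Here $\gamma=1$, and the last integral is at most
$$k(w)=\int_0^wu\,e^{w-u-(w^2-u^2)/2}\,du.$$
On $[0,1]$ we have $k\le\sqrt e/2<1$. The equation $k'=1-(w-1)(k-1)$ then gives $k(w)\le w$ on $[1,2]$, and prevents $k$ from exceeding 2 afterwards. Thus $\eta_I^2\le2\lambda_I\nu_I$.

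By (A3) and (A6), the even function $y(\tau)=1+x^2\Delta(\tau)$ satisfies $y''\ge-3x^2y$. Sturm comparison gives $y(\tau)\ge y(0)\cos(\sqrt3x\tau)$. So the first part of (A5) holds with $K=3(1+x^2\Delta(0))$.

The number $\Delta(x,0)$ increases with $x$ and decreases with $L$. For $x=1/2$ and $L=3$, the thresholds $\pm1/2$ give
$$D=\sqrt{2F(-1)}+\tfrac12-F(-1)<0.905\qquad\text{at }\tau=0.$$
By (A1), $\Delta(0)\le4(0.905e^{1/8}-1)<0.105$. Hence $2\Delta(0)+Kx^2\le0.21+0.75\times1.03<0.99$.

*Step 3: large $L$.* In this step constants depend only on $X$. Since $w^2-u^2\ge(w-u)^2$, (A7) gives $\eta_I\le C\lambda_I$. Also $2x(w-u)\le4X^2+(w^2-u^2)/4$, so (A8) gives $\eta_I^2\le C\lambda_I\nu_I$.

Let $Y$ be standard normal, and put $W=Y-v_i$ on cell $i$. By (A6),
$$\Delta''\ge-C\sum_I\lambda_I=-C\,E[W\varrho'(W)].$$
We have $|v_i-\bar y_i(0)|\le2X$, so conditional Jensen's inequality bounds every exponential moment of $|W|$ independently of $L$. Since $(w\varrho'(w))^2\le C\varrho(w)e^{C|w|}$, the Cauchy–Schwarz inequality gives $\Delta''\ge-C\sqrt\Delta$.

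Finally, $\varrho(w)\le w^2e^{2X|w|}$. Using increasingly fine and wide grids shows that $\Delta\to0$ as $L\to\infty$, uniformly in $|\tau|\le x\le X$. As $\Delta'(0)=0$, (A5) holds for all large $L$.

*Step 4: deduction of (8).* Constants may again depend on $L$. By (A1), (A5) and $e^{\tau^2/2}\ge1+\tau^2/2$,
$$e^{x^2/2}\big(D(x,\tau,c)-B(x)\big)\ge0.005\,\tau^2+\omega\big(\mathcal E(c-\tau\mathbf 1)-\Delta(\tau)\big).$$
If $|\tau|\ge x/2$, the first term on the right is $\gtrsim x^2$. Otherwise $\omega\ge3x^2/4$. Since $|\hat c(x,\tau)+\tau\mathbf 1-c^*(x)|\lesssim|\tau|$, inequality (A2) then shows that the right side is $\gtrsim x^2e(x,c)^2$.

Minimizing over $\tau$ gives $D_*-B\gtrsim x^2e(x,c)^2$. As $B\le D_*\le1$, we have $\log D_*-\log B\ge D_*-B$, which proves (8). ∎
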